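\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\begin{document}

\title{On the Robustness and Efficiency of Mixture Models in the Presence of Hidden Regimes with Unrestricted Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Pouzo, Psaradakis and Sola (2025) showed that a mixture model with independent regimes recovers the outcome equation of a hidden Markov model when the regimes are stationary and the covariates are exogenous. Their result fails for autoregressions. We show that, if the mixing weights may differ across cells of the covariate space, the mixture quasi-maximum-likelihood estimator is strongly consistent without the Markov property, stationarity, ergodicity or strict exogeneity. Lagged responses are allowed as covariates. One correction makes the estimator $\sqrt T$-consistent in the same generality. A second makes it asymptotically normal and locally asymptotically minimax, still without a model for the regimes. This last result covers stationary ergodic processes with positive regime probabilities, with no mixing condition, and a class of nonstationary processes. Even in the original hidden Markov setting, it can reduce the asymptotic variance by an arbitrarily large factor.

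\bigskip
\noindent\textit{Key words and phrases}: Consistency; hidden Markov model; mixture model; quasi-maximum-likelihood; semiparametric efficiency; switching autoregression.
\end{abstract}

\section{Introduction}

A likelihood that is wrong in some respects can still estimate some parameters correctly. The general theory goes back to Huber (1967) and White (1982), and Gouri\'eroux, Monfort and Trognon (1984) give a well-known instance for conditional means. Every such result raises two questions. How much of the data-generating process (DGP) can be left unspecified? And how much precision must be given up in return?

This paper answers both questions for regressions with finitely many hidden regimes. Our starting point is Theorem~1 of Pouzo, Psaradakis and Sola (2025), hereafter PPS. Their DGP is a hidden Markov model (HMM) with covariate-dependent transition probabilities. They show that quasi-maximum-likelihood (QML) estimation of a mixture with independent regimes is consistent for the outcome equation. They single out stationarity and exogeneity as the conditions on which this depends, and they exclude lagged responses from the covariates.

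We keep their outcome equation and prove the following. A mixture QML estimator with cell-specific weights is strongly consistent whatever the dynamics of the regimes and covariates, provided that each regime is visited often enough at sufficiently varied covariate values (Theorem~\ref{th1}). The rate $\sqrt T$ is attainable under the same conditions (Theorem~\ref{th2}). Our main result is that the efficiency bound for unrestricted regime dynamics is attained by a single estimator, although the nuisance parameter is an unknown function of the infinite past on which no smoothness or mixing condition is imposed (Theorems~\ref{th3} and~\ref{th4}). These results matter in practice because the regime mechanism is usually the part of the model about which least is known, and because many applications involve autoregressions.

In earlier work, Lindgren (1978) fitted independent mixtures to data with Markov regimes. Cho and White (2007) based a test on this device, and Carter and Steigerwald (2012) showed that it is inconsistent for autoregressions. Full-likelihood theory (Pouzo, Psaradakis and Sola, 2022) allows autoregressions, but in general delivers only a pseudo-true value if the transition model is wrong. The moment estimators of Boubacar Ma\"inassara, Bra and Rabehasaina (2026) allow dependent noise but require a homogeneous Markov chain. Hiremath (2026) treats nonparametric first-order transition probabilities, with a heuristic argument for consistency. For independent data, Huang and Yao (2012) estimate mixtures whose weights are smooth functions of a covariate, and Kitamura and Laage (2018) study identification with unrestricted weights. Hojjatinia, Lagoa and Dabbene (2019) fit switched autoregressions through algebraic moment conditions. To our knowledge, no efficient estimator has been available for unspecified regime dynamics. The techniques we borrow are credited where they are used.

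Section~\ref{sec2} sets out the framework, proves the results and discusses them. Section~\ref{sec3} gives analytical examples. Section~\ref{sec4} concludes.

\section{Framework, Results and Discussion}\label{sec2}

\subsection{DGP and Model}

We observe $X_t=(Y_t,Z_t,W_t)$ for $t=1,\dots,T$. Here $Y_t\in\R$ is the response, $W_t\in\R^k$ is a covariate ($k\ge0$), and $Z_t$ is any further random vector. The regime $S_t\in\bS:=\{1,\dots,d\}$ is hidden. Let
\[
\mathcal G_t:=\sigma(W_t,X_{t-1},X_{t-2},\dots),\qquad \mathcal F_t:=\mathcal G_t\vee\sigma(S_t,S_{t-1},\dots),
\]
where presample variables, if there are any, are included.

Let $f$ be a known density. For $\eta=(m,\sigma)\in\R\times(0,\infty)$, put $f_\eta(y):=\sigma^{-1}f((y-m)/\sigma)$. The parameter of interest is $\pi=(\pi(s))_{s\in\bS}\in\R^N$, where $\pi(s)=(\mu(s),\gamma(s),\sigma(s))$ and $N=d(k+2)$. It ranges over a compact convex set $\Pi$ on which all scales are positive. Let $\Delta$ be the set of probability vectors on $\bS$, and $\Delta^\circ$ the set of strictly positive ones. For $q\in\Delta$, write
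\[
\eta_s(w;\pi):=(\mu(s)+\gamma(s)^\top w,\sigma(s)),\qquad f_s:=f_{\eta_s(w;\pi)},\qquad p_q(y|w;\pi):=\sum_sq_sf_s(y).
\]

The true value $\pi^*$ is interior to $\Pi$, and its components $\pi^*(s)$ are distinct. To fix labels, we suppose that $\Pi$ contains no other permutation of $\pi^*$; ordering the components by almost any linear functional achieves this. Let $D$ be the set of $w$ at which the $d$ points $\eta_s(w;\pi^*)$ are distinct. Its complement is a finite union of affine hyperplanes. Let $d_0:=d+1-\#\{\sigma^*(s):s\in\bS\}$, so that $1\le d_0\le d$. Finally, fix a closed set $B\subseteq\R^k$, which may be $\R^k$ itself, and let
\[
\nu_T:=T^{-1}\sum_{t=1}^T1\{W_t\in B\}\,\delta_{(W_t,S_t)}.
\]
We make the following assumptions.

\begin{enumerate}
\item For each $t\ge1$,
\begin{equation}\label{dgp}
Y_t=\mu^*(S_t)+\gamma^*(S_t)^\top W_t+\sigma^*(S_t)U_t,
\end{equation}
where $U_t$ has density $f$ and is independent of $\mathcal F_t$.

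\item (a) The density $f$ is positive and three times continuously differentiable. There are $\beta>0$ and a function $M\ge1$, with $\int M^jf<\infty$ for all $j$, such that, for every $c>1$,
\[
|\partial_\eta^\alpha\ln f_\eta(u)|\le C_c(1+|m|)^\beta M(u),\qquad 0\le|\alpha|\le3,\quad \sigma\in[1/c,c].
\]
(b) For any finite set of points $\eta$, the functions $f_\eta$, $\partial_mf_\eta$, $\partial_\sigma f_\eta$, taken together, are linearly independent.

\item Almost surely (a.s.): (a) $\sup_T\int|w|^{\beta'}d\nu_T<\infty$ for some $\beta'>\beta$; (b) every weak limit point $\nu$ of $\{\nu_T\}$ satisfies $\nu((D\setminus V)\times\{s\})>0$ for every $s\in\bS$ and every union $V$ of at most $d_0$ affine hyperplanes.
\end{enumerate}

\paragraph{Key aspects of the set-up:}
First, nothing is assumed about how $(W_t,S_t)$ is generated from the past. The covariate may contain lags of $Y_t$. The regime may depend on $W_t$, on earlier shocks and on the date, and it may be deterministic. The variable $Z_t$ may be correlated with $U_t$. The DGP of PPS satisfies Assumption~1. Second, Assumption~2 holds for the Gaussian and Student-$t$ densities, the two examples of PPS (Lemma~\ref{lem2}). Third, Assumption~3 is a design condition and does not require $\nu_T$ to converge. Part (a) is automatic when $B$ is compact. When $k=0$, part (b) says that every regime has positive lower frequency.

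\medskip
Throughout, $|\cdot|$ is the Euclidean norm, $C$ is a constant that may change between occurrences, and estimators are chosen measurably. Besides the martingale central limit theorem (Hall and Heyde, 1980, Corollary~3.1), we use three standard facts about martingale differences $\xi_t$ in a Euclidean space.
\begin{itemize}
\item[(M1)] For $p\ge2$, $\E|\sum_{t\le T}\xi_t|^p\le C_pT^{p/2}\max_{t\le T}\E|\xi_t|^p$, with $C_p$ independent of the dimension (Burkholder, 1988).
\item[(M2)] If $a_t\uparrow\infty$ and $\sum_ta_t^{-2}\E|\xi_t|^2<\infty$, then $a_T^{-1}\sum_{t\le T}\xi_t\to0$ a.s.
\item[(M3)] If the average of the conditional second moments of $\xi_1,\dots,\xi_T$ is $O_P(1)$, or $o_P(1)$, then so is $T^{-1/2}\sum_{t\le T}\xi_t$ (Lenglart's inequality).
\end{itemize}

\subsection{QML Estimation}

Let $\mathcal C_T$ be a nonrandom Borel partition of $B$ into $O(T^{1-\alpha_0})$ cells, for some $\alpha_0>0$. The working model treats the regimes as independent, with one weight vector for each cell. Its profile quasi-log-likelihood is
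\[
\ell_T(\pi):=\sum_{c\in\mathcal C_T}\max_{q\in\Delta}\;T^{-1}\sum_{t=1}^T1\{W_t\in c\}\ln p_q(Y_t|W_t;\pi).
\]
Let $\tilde\pi_T$ maximize $\ell_T$ over $\Pi$. With $B=\R^k$ and a single cell, this is the estimator of PPS.

\begin{theorem}\label{th1}
Let Assumptions 1--3 hold. Then $\tilde\pi_T\to\pi^*$ a.s.\ in each of the following cases:
\begin{enumerate}
\item[(i)] for each bounded set, the largest diameter of a cell that meets it tends to zero;
\item[(ii)] there is a single cell and, a.s., every limit point of $\{\nu_T\}$ is a product measure.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: balance within cells.} Let $\bar q_c\in\Delta$ be the vector of regime frequencies among the dates $t\le T$ with $W_t\in c$ (arbitrary if there are none). Let $c(w)$ be the cell containing $w$, and put $\bar\nu_T(dw\times\{s\}):=\bar q_{c(w),s}\,\nu_T(dw\times\bS)$. Almost surely, for every continuous $\varphi$ with compact support,
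\begin{equation}\label{bal}
\sum_{c}\Big|\int_{c\times\bS}\varphi\,d(\nu_T-\bar\nu_T)\Big|\to0.
\end{equation}
In case (i), this follows from the uniform continuity of $\varphi$, because the two measures give the same mass to each set $c\times\{s\}$. In case (ii), $\{\nu_T\}$ is tight by Assumption~3(a), and $\bar\nu_T$ has the same limit as $\nu_T$ along every convergent subsequence.

\emph{Step 2: uniform approximation.} Define
\[
L(w,s;\pi,q):=\int\ln p_q(y|w;\pi)f_{\eta_s(w;\pi^*)}(y)\,dy,\qquad
\bar\ell_T(\pi):=\sum_c\max_{q\in\Delta}\int_{c\times\bS}L(\cdot\,;\pi,q)\,d\bar\nu_T.
\]
We claim that $\sup_\Pi|\ell_T-\bar\ell_T|\to0$ a.s. Note the identity
\begin{equation}\label{shift}
\ln f_{(m,\sigma)}(m^\circ+\sigma^\circ u)=\ln f_{((m-m^\circ)/\sigma^\circ,\;\sigma/\sigma^\circ)}(u)-\ln\sigma^\circ.
\end{equation}
Since $|\ln p_q|\le\max_s|\ln f_s|$, it gives $|\ln p_q(Y_t|W_t;\pi)|\le C(1+|W_t|)^\beta M(U_t)$, uniformly in $(\pi,q)$. It also shows that $L$ is continuous and bounded by $C(1+|w|)^\beta$. The $U_t$ are i.i.d. Hence, by H\"older's inequality and Assumption~3(a), the region $|w|>R$ contributes to either criterion an amount whose upper limit in $T$ vanishes as $R\to\infty$, uniformly in $\pi$ and in the weights. It therefore suffices to prove the claim after multiplying $\ln p_q$ and $L$ by a continuous function $\kappa(w)\in[0,1]$ with compact support.

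Fix $(\pi,q)$. The vectors
\[
\xi_t:=\big(1\{W_t\in c\}\kappa(W_t)[\ln p_q(Y_t|W_t;\pi)-L(W_t,S_t;\pi,q)]\big)_{c\in\mathcal C_T}
\]
satisfy $\E[\xi_t|\mathcal F_t]=0$ and $|\xi_t|\le CM(U_t)$. By the Cauchy--Schwarz inequality and (M1),
\[
\E\Big(\sum_c\Big|T^{-1}\sum_t\xi_{t,c}\Big|\Big)^p\le C(\#\mathcal C_T/T)^{p/2},
\]
which is summable for large $p$. With (\ref{bal}), this shows that, at fixed $(\pi,q)$, the absolute differences between the cell terms of the two criteria have a sum that tends to zero a.s.

Given $\epsilon>0$, choose a finite set $\Delta_\epsilon\subset\Delta$ such that every $q\in\Delta$ satisfies $q\le(1+\epsilon)q'$ coordinatewise for some $q'\in\Delta_\epsilon$. Restricting all maxima to $\Delta_\epsilon$ changes either criterion by at most $\epsilon$. Hence the difference of the criteria tends to zero a.s.\ at each $\pi$. Both are Lipschitz in $\pi$ with constant $CT^{-1}\sum_tM(U_t)$, which is a.s.\ bounded. The claim follows.

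\emph{Step 3: identification.} For $a\in\Delta$, let
\[
\delta(w,a;\pi):=\min_{q\in\Delta}\int|p_a(y|w;\pi^*)-p_q(y|w;\pi)|\,dy.
\]
This function is bounded and continuous. Under $\bar\nu_T$, the response has conditional density $p_{\bar q_{c(w)}}(\cdot|w;\pi^*)$. Pinsker's inequality therefore gives
\[
\bar\ell_T(\pi^*)-\bar\ell_T(\pi)\ge\tfrac12\int\delta(w,a;\pi)^2\,\Upsilon_T(dw,da),
\]
where $\Upsilon_T$ is the image of $\nu_T$ under $(w,s)\mapsto(w,\bar q_{c(w)})$. By Step~2, the right side tends to zero at $\pi=\tilde\pi_T$.

Fix a sample path and a limit point $\pi$ of $\{\tilde\pi_T\}$. Pass to a subsequence along which $\tilde\pi_T\to\pi$, $\nu_T\to\nu$ and $\Upsilon_T\to\Upsilon$. Then $\delta(w,a;\pi)=0$ for $\Upsilon$-almost all $(w,a)$, and (\ref{bal}) gives $\nu(dw\times\{s\})=\int_\Delta a_s\Upsilon(dw,da)$. By Assumption~2(b), if $\delta(w,a;\pi)=0$ and $a_s>0$, then
\begin{equation}\label{match}
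\eta_s(w;\pi^*)\in\{\eta_r(w;\pi):r\in\bS\}.
\end{equation}
Thus (\ref{match}) holds for $\nu$-almost all $(w,s)$.

Every regime has positive mass under $\nu$, so every true scale occurs among the $\sigma(r)$. For a given $s$, at most $d_0$ indices $r$ can therefore have $\sigma(r)=\sigma^*(s)$. If none of them had $\pi(r)=\pi^*(s)$, then (\ref{match}) would confine $w$ to at most $d_0$ hyperplanes, contrary to Assumption~3(b). So each $\pi^*(s)$ is a component of $\pi$, and hence $\pi=\pi^*$.
\end{proof}

The intuition is that the Kullback--Leibler argument of PPS needs only one thing: the mix of regimes must not vary with the covariate. In a small cell this is nearly true along every sample path, because the covariate hardly varies there. The remaining error is a martingale driven by the $U_t$, so no law of large numbers for the regimes is needed. The fitted weights need not converge. Case (ii) shows that the estimator of PPS itself does not need stationarity.

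From now on, $\tilde\pi_T$ is computed from partitions satisfying (i).

\subsection{Estimation at the Parametric Rate}

The weights may be too irregular to estimate at any useful rate. We therefore use estimating functions that have mean zero in every regime separately. This is a classical idea for mixtures; see Lindsay (1983), van der Vaart (1996), Bonhomme (2012), and Bonhomme, Jochmans and Weidner (2026). We need two such functions. Integrals are over $y$ unless another measure is shown.

For the first, let $\bar p:=d^{-1}\sum_sf_s$, and let $z\in\R^{3d}$ stack $f_s/\bar p$, $\partial_mf_s/\bar p$ and $\partial_\sigma f_s/\bar p$ over $s$. Put
\[
\Gamma(w;\pi):=\int zz^\top\bar p,\qquad \chi:=\operatorname{adj}(\Gamma)z,\qquad\text{so that}\quad \int\chi z^\top\bar p=\det(\Gamma)\,\mathrm{Id}.
\]
By Assumption~2(b), $\det\Gamma(w;\pi^*)>0$ exactly when $w\in D$. Let $\chi_s\in\R^2$ consist of the coordinates of $\chi$ that correspond to $\partial_mf_s$ and $\partial_\sigma f_s$. Let $R(w)$ be the $(k+2)\times2$ matrix with columns $(1,w^\top,0)^\top$ and $(0,\dots,0,1)^\top$, and define
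\[
g(y,w;\pi):=e^{-|w|}\big(R(w)\chi_s\big)_{s\in\bS}\in\R^N.
\]
Since $\partial_{\pi(s)}f_s=R(w)\partial_\eta f_s$, the matrix $H(w,s):=\int g\,(\partial_\pi f_s)^\top$, evaluated at $\pi^*$, vanishes outside its $s$th diagonal block. That block is
\begin{equation}\label{block}
e^{-|w|}\det\Gamma(w;\pi^*)\,R(w)R(w)^\top.
\end{equation}

The second function is the mixture score, made orthogonal to the weights. For $q\in\Delta^\circ$ and $\det\Gamma>0$, let $\dot\ell:=\partial_\pi\ln p_q$ and $v:=(f_s/p_q)_{s\in\bS}$, and define
\[
G:=\int vv^\top p_q,\qquad A:=\Big(\int\dot\ell v^\top p_q\Big)G^{-1},\qquad \psi(y,w;\pi,q):=\dot\ell-Av.
\]
Writing $\mathbf 1$ for a vector of ones, we have $q^\top v=1$ and $Gq=\mathbf 1$, so $A\mathbf 1=\int\dot\ell p_q=0$. Fix a smooth $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For an integer $n\ge1$ and $q\in\Delta$, the truncated score is
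\[
\psi^{(n)}(y,w;\pi,q):=1\{|w|\le n\}\,\zeta\big(n\min_sq_s\big)\,\zeta\big(n\det\Gamma(w;\pi)\big)\,\psi(y,w;\pi,q),
\]
taken to be zero where $\psi$ is undefined.

\begin{lemma}\label{lem1}
Let Assumption 2 hold. Let $\phi$ be $\psi^{(n)}(\cdot\,;q)$ or $g$, with $n:=1$ in the second case.
\begin{enumerate}
\item[(a)] The function $\phi$ is twice continuously differentiable in $\pi$. If $y=\mu^\circ(s)+\gamma^\circ(s)^\top w+\sigma^\circ(s)u$ with $\pi^\circ\in\Pi$, then $\phi$ and its first two derivatives are bounded on $\Pi$ by $Cn^CM(u)^C$, where $C$ does not depend on $(n,q,w,\pi^\circ)$.
\item[(b)] For all $s$, $w$ and $\pi$, $\int\phi f_s=0$ and $\int(\partial_\pi\phi)f_s=-\int\phi\,(\partial_\pi f_s)^\top$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $0\le v_r\le1/q_r$, $\dot\ell=\sum_rq_rv_r\partial_\pi\ln f_r$, and $\partial_\pi v_r=v_r(\partial_\pi\ln f_r-\dot\ell)$. The entries of $z$ are $v_r$ and $v_r\partial_\eta\ln f_r$ at uniform weights. Thus $v$, $\dot\ell$, $z$ and their first two derivatives are polynomials in $w$, the weights, the ratios $v_r$, and the derivatives of the $\ln f_r$ of order at most three. By (\ref{shift}), they are bounded at the stated $y$ by $Cn^C(1+|w|)^CM(u)^C$, provided, for $v$ and $\dot\ell$, that $\min_rq_r\ge1/n$.

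Each entry of $\Gamma$, $G$ and $\int\dot\ell v^\top p_q$ is a sum of integrals of such polynomials against some $f_r$. Substitute $y=\mu(r)+\gamma(r)^\top w+\sigma(r)u$, so that the integral is against the fixed measure $f(u)\,du$. By (\ref{shift}) and dominated convergence, it is twice continuously differentiable in $\pi$, with bounds $Cn^C(1+|w|)^C$. The factor $e^{-|w|}$ now gives the bound for $g$.

Where $|w|\le n$ and $\det\Gamma\ge1/n$, the smallest eigenvalue of $\Gamma$ is at least $C^{-1}n^{-C}$. Since $p_q\le d\bar p$, the matrix $dG$ dominates a principal submatrix of $\Gamma$. Hence $|G^{-1}|\le Cn^C$ there, which gives the bound for $\psi^{(n)}$.

(b) The first identity holds by construction. The same substitution shows that $\partial_\pi(\phi f_s)$ has bounded $L^1$ norm and that its integral is continuous in $\pi$. By Fubini's theorem along line segments, the first identity may be differentiated under the integral sign. This gives the second.
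\end{proof}

The substitution used in this proof also shows that integrals of this kind are continuous in $(w,\pi,q)$ wherever their integrands are. We use this without further comment.

Let $\bar g_T(\pi):=T^{-1}\sum_t1\{W_t\in B\}g(Y_t,W_t;\pi)$. Let $\check\pi_T$ be a zero of $\bar g_T$ in $\Pi$ nearest to $\tilde\pi_T$, with $\check\pi_T:=\tilde\pi_T$ if there is no zero.

\begin{theorem}\label{th2}
Under Assumptions 1--3, $\check\pi_T-\pi^*$ is $O_P(T^{-1/2})$, and it is $o(T^{-1/2}\ln T)$ a.s.
\end{theorem}

\begin{proof}
Let $H_T:=\int H\,d\nu_T$. The function $H$ is bounded and continuous. By (\ref{block}) and Assumption~3(b), $\int H\,d\nu$ is positive definite for every limit point $\nu$. By tightness,
\begin{equation}\label{eig}
\liminf_T\lambda_{\min}(H_T)>0\quad\text{a.s.}
\end{equation}
By Lemma~\ref{lem1}, $\bar g_T(\pi^*)$ and $\partial_\pi\bar g_T(\pi^*)+H_T$ are averages of martingale differences with bounded second moments. They are therefore $O_P(T^{-1/2})$ and, by (M2), $o(T^{-1/2}\ln T)$ a.s. The second derivatives of $\bar g_T$ are bounded on $\Pi$ by $CT^{-1}\sum_tM(U_t)^C$, which is a.s.\ bounded.

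Hence, on almost every path, there is a closed ball centered at $\pi^*$ which, for all large $T$, the map $\pi\mapsto\pi+H_T^{-1}\bar g_T(\pi)$ sends into itself with Lipschitz constant at most $1/2$. So $\bar g_T$ has exactly one zero in the ball, at distance at most $2|H_T^{-1}\bar g_T(\pi^*)|$ from $\pi^*$. By Theorem~\ref{th1}, this zero is eventually $\check\pi_T$.
\end{proof}

\subsection{Efficient Estimation}

Write $\E_t:=\E[\cdot|\mathcal G_t]$, and let $q_t^*:=(\Pr(S_t=s|\mathcal G_t))_{s\in\bS}$ be the true predictive probabilities of the regimes. Given $\mathcal G_t$, the response has density $p_{q_t^*}(\cdot|W_t;\pi^*)$. Define
\[
\psi_t^*:=\psi(Y_t,W_t;\pi^*,q_t^*),\qquad J(w,q):=\int\psi\psi^\top p_q\,\Big|_{\pi=\pi^*},\qquad I_T:=T^{-1}\sum_{t=1}^TJ(W_t,q_t^*).
\]
The variable $\psi_t^*$ will turn out to be the efficient score. It depends on the whole past through the unknown $q_t^*$, so it has to be learned.

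A \emph{rule} $a$ maps $(W_t,X_{t-1},\dots,X_{t-l})$, for some finite $l$, to a weight vector $a_t\in\Delta$. We require it to take finitely many rational values, on sets belonging to the algebra generated by rectangles with rational vertices. Presample arguments are set to zero. There are countably many rules. The compact sets
\[
\mathcal K_n:=\{(w,q):|w|\le n,\ \det\Gamma(w;\pi^*)\ge2/n,\ \textstyle\min_sq_s\ge2/n\}
\]
increase to $D\times\Delta^\circ$, and $\psi^{(n)}=\psi$ on $\mathcal K_n$ at $\pi^*$. We add one assumption.

\begin{enumerate}\setcounter{enumi}{3}
\item For each $t$, $\E|W_t|^2<\infty$. Moreover, almost surely:

(a) $(W_t,q_t^*)\in D\times\Delta^\circ$ for all $t$, and
\[
\lim_{n}\limsup_TT^{-1}\sum_{t\le T}(1+|W_t|^2)1\{(W_t,q_t^*)\notin\mathcal K_n\}=0;
\]
(b) for each $\epsilon>0$ there is a sequence of rules $a^{(t)}$, drawn from a finite set and changing $o(\sqrt T)$ times up to date $T$, such that $\limsup_TT^{-1}\sum_{t\le T}|a^{(t)}_t-q_t^*|<\epsilon$. The set and the sequence may depend on the sample path.
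\end{enumerate}

We call the DGP \emph{stable} if the empirical distribution of $(W_t,q_t^*)_{t\le T}$ converges weakly, a.s., to a nonrandom law $\Lambda$. In that case we put $I:=\int J\,d\Lambda$. Corollary~\ref{cor1} verifies Assumption~4 and stability for stationary ergodic processes.

An \emph{expert} is a pair $j=(n,a)$ consisting of a truncation level and a rule. Its score and its loss at date $t$ are
\[
\psi_{tj}(\pi):=\psi^{(n)}(Y_t,W_t;\pi,a_t),\qquad \lambda_{tj}(\pi):=|\psi_{tj}(\pi)|^2+2\operatorname{tr}\partial_\pi\psi_{tj}(\pi).
\]
Enumerate the experts, starting with one of level $1$. Let $\mathcal J_i$ consist of those among the first $i$ whose level is at most $1+\ln i$. For $t$ in the block $\mathcal T_i:=\{i^2,\dots,(i+1)^2-1\}$, define probability weights on $\mathcal J_i$ and a combined score by
\[
\omega_{tj}\propto\exp\Big(-i^{-1/2}\sum_{u=i^2}^{t-1}\lambda_{uj}(\check\pi_u)\Big),\qquad \hat\psi_t(\pi):=\sum_{j\in\mathcal J_i}\omega_{tj}\psi_{tj}(\pi).
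\]
The weights $\omega_{tj}$ are $\mathcal G_t$-measurable. The final estimator is
\[
\hat\pi_T:=\check\pi_T+\hat I_T^{-1}\,T^{-1}\sum_{t=1}^T\hat\psi_t(\check\pi_T),\qquad \hat I_T:=T^{-1}\sum_{t=1}^T\hat\psi_t(\check\pi_T)\hat\psi_t(\check\pi_T)^\top,
\]
with $\hat\pi_T:=\check\pi_T$ if $\hat I_T$ is singular.

This is a one-step estimator in the manner of Le Cam. Aggregation of finite-memory experts comes from universal prediction (Gy\"orfi, Lugosi and Morvai, 1999), and comparison with a changing expert from Herbster and Warmuth (1998). The loss is of the score-matching type (Hyv\"arinen, 2005). Luedtke and van der Laan (2016), among others, preserve a martingale structure by estimating nuisance functions from past data only.

\begin{theorem}\label{th3}
Let Assumptions 1--4 hold. Then, a.s., $\liminf_T\lambda_{\min}(I_T)>0$ and $\hat I_T-I_T\to0$. Moreover,
\begin{equation}\label{lin}
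\sqrt T(\hat\pi_T-\pi^*)=I_T^{-1}\,T^{-1/2}\sum_{t=1}^T\psi_t^*+o_P(1).
\end{equation}
If the DGP is stable, then $\hat I_T\to I$ a.s.\ and $\sqrt T(\hat\pi_T-\pi^*)\Rightarrow\mathcal N(0,I^{-1})$.
\end{theorem}

\begin{proof}
Functions written without a parameter are evaluated at $\pi^*$. For $t\in\mathcal T_i$ and $j\in\mathcal J_i$, Lemma~\ref{lem1}(a) shows that
\[
b_t:=C(1+\ln t)^CM(U_t)^C
\]
bounds, on $\Pi$, the score $\psi_{tj}$ with two derivatives and the loss $\lambda_{tj}$ with one. Every moment of $b_t$ grows at most like a power of $\ln t$. By the Borel--Cantelli lemma, $\max_{t\le T}b_t=o(T^\epsilon)$ a.s.\ for every $\epsilon>0$. Since $\psi$ is a projection residual, Jensen's inequality gives
\begin{equation}\label{fish}
\operatorname{tr}J(w,q)\le\int|\dot\ell|^2p_q\le\sum_sq_s\int|\partial_\pi\ln f_s|^2f_s\le C(1+|w|^2).
\end{equation}
Thus $I_T$ is a.s.\ bounded, by Assumption~4(a).

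\emph{Step 1: the loss measures distance from $\psi_t^*$.} Let $\dot\ell_t$ and $v_t$ denote $\dot\ell$ and $v$ at $(Y_t,W_t;\pi^*,q_t^*)$. Lemma~\ref{lem1}(b) gives $\E_t\psi_{tj}=0$, $\E_t[\psi_{tj}v_t^\top]=0$, and
\begin{equation}\label{info}
-\E_t[\partial_\pi\psi_{tj}]=\E_t[\psi_{tj}\dot\ell_t^\top]=\E_t[\psi_{tj}\psi_t^{*\top}].
\end{equation}
Therefore $\E_t\lambda_{tj}=e_{tj}-\E_t|\psi_t^*|^2$, where $e_{tj}:=\E_t|\psi_{tj}-\psi_t^*|^2$.

\emph{Step 2: an oracle inequality in each block.} Consider exponential weighting with rate $\theta$, applied to $K$ experts over $\tau$ dates, with arbitrary losses in $[-b,b]$. The cumulative weighted loss exceeds that of the best expert by at most $\theta^{-1}\ln K+\theta\tau b^2/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem~2.2). In block $i$ we have $\theta=i^{-1/2}$, $K\le i$, $\tau=2i+1$, and $b=o(i^{1/8})$ a.s. Hence, a.s.,
\[
\sum_{t\in\mathcal T_i}\sum_j\omega_{tj}\lambda_{tj}(\check\pi_t)\le\min_{j\in\mathcal J_i}\sum_{t\in\mathcal T_i}\lambda_{tj}(\check\pi_t)+o(i).
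\]
By Theorem~\ref{th2}, $b_t|\check\pi_t-\pi^*|\to0$ a.s., so $\lambda_{tj}(\check\pi_t)$ may be replaced here by $\lambda_{tj}$.

Now consider the sums over $\mathcal T_i$ of $\lambda_{tj}-\E_t\lambda_{tj}$, for $j\in\mathcal J_i$, and of $\sum_j\omega_{tj}(\lambda_{tj}-\E_t\lambda_{tj})$. There are at most $i+1$ of them. By (M1) with $p=6$, the probability that one of them exceeds $\epsilon i$ in absolute value is $O(i^{-2}(\ln i)^C)$. So their maximum absolute value is $o(i)$ a.s. By Step~1 and convexity,
\begin{equation}\label{oracle}
\sum_{t\in\mathcal T_i}\E_t|\hat\psi_t-\psi_t^*|^2\le\min_{j\in\mathcal J_i}\sum_{t\in\mathcal T_i}e_{tj}+o(i)\quad\text{a.s.}
\end{equation}

\emph{Step 3: the efficient score is learned.} Fix $n$ and $\epsilon'>0$. The function
\[
(w,q,q')\mapsto\sum_s\int|\psi^{(n)}(\cdot\,;q)-\psi^{(n)}(\cdot\,;q')|^2f_s
\]
is continuous on $\{|w|\le n\}\times\Delta^2$ and vanishes when $q=q'$. Also, $|\psi^{(n)}-\psi|\le|\psi|$, and the difference vanishes on $\mathcal K_n$. With (\ref{fish}), this gives, for every expert $j=(n,a)$,
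\[
e_{tj}\le\epsilon'+C_{n,\epsilon'}|a_t-q_t^*|+C(1+|W_t|^2)1\{(W_t,q_t^*)\notin\mathcal K_n\}.
\]
Take the rules of Assumption~4(b), and use throughout each block the rule in force at its start. This alters $o(T)$ of the first $T$ dates, because the blocks concerned number $o(\sqrt T)$ and have length $O(\sqrt T)$. The finitely many experts $(n,a)$ involved belong to $\mathcal J_i$ for all large $i$. Sum (\ref{oracle}) over $i\le\sqrt T$, divide by $T$, and take the upper limit. Letting $\epsilon\to0$, then $\epsilon'\to0$, then $n\to\infty$, we obtain
\begin{equation}\label{learn}
T^{-1}\sum_{t\le T}\E_t|\hat\psi_t-\psi_t^*|^2\to0\quad\text{a.s.}
\end{equation}

\emph{Step 4: the information is nonsingular.} Let $g_t:=1\{W_t\in B\}g(Y_t,W_t;\pi^*)$. As in (\ref{info}), $\E_t[g_t\psi_t^{*\top}]=1\{W_t\in B\}\E_tH(W_t,S_t)$. By (M2), the average of these matrices is $H_T+o(1)$ a.s. Since $\E_t|g_t|^2\le C$, the Cauchy--Schwarz inequality gives $(x^\top H_Tx+o(1))^2\le Cx^\top I_Tx$, uniformly over unit vectors $x$. By (\ref{eig}), $\liminf_T\lambda_{\min}(I_T)>0$.

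\emph{Step 5: the expansion.} By (M2), (\ref{info}), (\ref{learn}) and the Cauchy--Schwarz inequality,
\[
T^{-1}\sum_t\hat\psi_t\hat\psi_t^\top=I_T+o(1),\qquad T^{-1}\sum_t\partial_\pi\hat\psi_t=-I_T+o(1)\quad\text{a.s.}
\]
As $\max_{t\le T}b_t^2\,|\check\pi_T-\pi^*|\to0$, we get $\hat I_T=I_T+o(1)$. By (M3) and (\ref{learn}), $T^{-1/2}\sum_t(\hat\psi_t-\psi_t^*)=o_P(1)$ and $T^{-1/2}\sum_t\psi_t^*=O_P(1)$. Taylor's formula, with remainder at most $\sqrt T\max_{t\le T}b_t\,|\check\pi_T-\pi^*|^2$, and Theorem~\ref{th2} now yield
\[
T^{-1/2}\sum_t\hat\psi_t(\check\pi_T)=T^{-1/2}\sum_t\psi_t^*-I_T\sqrt T(\check\pi_T-\pi^*)+o_P(1).
\]
Substitution in the definition of $\hat\pi_T$ proves (\ref{lin}).

Finally, let the DGP be stable. By Assumption~4(a), $\Lambda$ is carried by $D\times\Delta^\circ$ and has finite second moments. By the same assumption, if a function is continuous on this set and bounded by $C(1+|w|^2)$, its averages along $(W_t,q_t^*)$ converge to its $\Lambda$-integral. So $I_T\to I$. The conditional fourth moments of $\psi_t^*$ are bounded when $(W_t,q_t^*)\in\mathcal K_n$, and the other dates are controlled by (\ref{fish}) and Assumption~4(a). Thus the conditional Lindeberg condition holds, and the martingale central limit theorem applies.
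\end{proof}

No rate is needed in (\ref{learn}), because a poor choice of weights adds variance to the estimating equation but no bias. For the same reason, $\hat I_T^{-1}/T$ gives valid standard errors without a long-run variance estimator.

\begin{corollary}\label{cor1}
Let Assumptions 1 and 2 hold, and let $\{(X_t,S_t)\}_{t\in\mathbb Z}$ be stationary and ergodic. Suppose that $q_1^*\in\Delta^\circ$ a.s., that $\E|W_1|^2<\infty$, and that $W_1$ gives probability zero to every affine hyperplane. Take $B$ compact with $\Pr(W_1\in B)>0$, or $B=\R^k$ if $\E|W_1|^{\beta'}<\infty$ for some $\beta'>\beta$. Then Assumptions 3 and 4 hold, the DGP is stable, and
\[
\sqrt T(\hat\pi_T-\pi^*)\Rightarrow\mathcal N(0,I^{-1}),\qquad I=\E J(W_1,q_1^*).
\]
\end{corollary}

\begin{proof}
The sequence $(X_t,S_t,q_t^*)$ is stationary and ergodic, and $\Pr(W_1\in B,S_1=s)>0$ for each $s$. Assumptions 3 and 4(a) and stability follow from the ergodic theorem. Finite-dimensional rational rectangles generate $\mathcal G_1$, so $q_1^*$ is an $L^1$ limit of rules evaluated on the two-sided process. Setting presample values to zero affects a given rule at finitely many dates only. The ergodic theorem then gives Assumption~4(b), with a single rule for each $\epsilon$.
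\end{proof}

We now show that $I^{-1}$ cannot be improved when the regime dynamics are unknown. Let $h\in\R^N$, and let $\Xi:D\times\Delta^\circ\to\R^{N\times d}$ be continuous, with compact support and $\Xi\mathbf 1=0$. For large $T$, define a DGP $P_T^{h,\Xi}$ on dates $1,\dots,T$ as follows. Keep the law of the presample. Keep the conditional law of $W_t$ given the past observables, and that of $Z_t$ given $\mathcal G_t$ and $Y_t$. Draw $S_t$ with probabilities
\[
q_t^*-T^{-1/2}\,\Xi(W_t,q_t^*)^\top h,
\]
where $q_t^*$ is the same function of the observables as before. Generate $Y_t$ from (\ref{dgp}) with parameter $\pi_T^h:=\pi^*+h/\sqrt T$. This DGP satisfies Assumption~1, although it need not be stationary.

\begin{theorem}\label{th4}
Let Assumptions 1--4 hold, and let the DGP be stable.
\begin{enumerate}
\item[(a)] Under every sequence $P_T^{h,\Xi}$, $\sqrt T(\hat\pi_T-\pi_T^h)\Rightarrow\mathcal N(0,I^{-1})$.
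\item[(b)] Let $\rho\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. For every sequence of estimators $\bar\pi_T$,
\[
\sup_{\Xi}\ \sup_{\mathcal H\text{ finite}}\ \liminf_T\ \max_{h\in\mathcal H}\ \E_T^{h,\Xi}\rho\big(\sqrt T(\bar\pi_T-\pi_T^h)\big)\ \ge\ \int\rho\,d\mathcal N(0,I^{-1}),
\]
with equality for $\bar\pi_T=\hat\pi_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $p^x(y|w,q):=p_{q-\Xi(w,q)^\top x}(y|w;\pi^*+x)$. The likelihood ratio of the observables is $\prod_t(1+\xi_{Tt})^2$, where
\[
\xi_{Tt}:=\big[(p^{h/\sqrt T}/p^0)(Y_t|W_t,q_t^*)\big]^{1/2}-1.
\]
The score at $x=0$ is $\varsigma_t:=\dot\ell_t-\Xi(W_t,q_t^*)v_t$, and $\E_t\varsigma_t=0$.

As in (\ref{fish}), the derivative of $x\mapsto\sqrt{p^x}$ has squared $L^2$ norm at most $C(1+|w|^2)$ for small $x$. By the bounds in the proof of Lemma~\ref{lem1}, its second derivative is bounded in $L^2$, uniformly over $(w,q)\in\mathcal K_n$, for each $n$. Use the second bound at dates with $(W_t,q_t^*)\in\mathcal K_n$ and the first at the others. Assumption~4(a) then gives
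\begin{equation}\label{dqm}
\sum_t\E_t\big(\xi_{Tt}-h^\top\varsigma_t/(2\sqrt T)\big)^2\to0\quad\text{a.s.}
\end{equation}
As at the end of the proof of Theorem~\ref{th3}, the variables $\varsigma_t$ satisfy the conditional Lindeberg condition, and their average conditional variance tends to
\[
I_\Xi:=I+\int(A-\Xi)G(A-\Xi)^\top d\Lambda.
\]
It follows that, in probability, $\max_t|\xi_{Tt}|\to0$, and both $\sum_t\E_t\xi_{Tt}^2$ and $\sum_t\xi_{Tt}^2$ tend to $h^\top I_\Xi h/4$. Also, $\E_t\xi_{Tt}=-\frac12\E_t\xi_{Tt}^2$, because $\E_t(1+\xi_{Tt})^2=1$. Expanding the logarithm and using (\ref{dqm}) with (M3), we find
\[
2\sum_t\ln(1+\xi_{Tt})=h^\top T^{-1/2}\sum_t\varsigma_t-\tfrac12h^\top I_\Xi h+o_P(1).
\]
For each $\Xi$, the family is therefore locally asymptotically normal with information $I_\Xi$.

The normalized sums of $\psi_t^*$ and $\varsigma_t$ are jointly asymptotically normal, and $\E_t[\psi_t^*\varsigma_t^\top]=J(W_t,q_t^*)$. By (\ref{lin}) and Le Cam's third lemma, $\sqrt T(\hat\pi_T-\pi^*)\Rightarrow\mathcal N(h,I^{-1})$ under $P_T^{h,\Xi}$. This proves (a) and the equality in (b).

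For fixed $\Xi$, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem~3.11.5) bounds the supremum over $\mathcal H$ from below by $\int\rho\,d\mathcal N(0,I_\Xi^{-1})$. Take $\Xi=\kappa A$, where $\kappa\in[0,1]$ is continuous, has compact support in $D\times\Delta^\circ$, and increases to one. Since $\operatorname{tr}AGA^\top\le\int|\dot\ell|^2p_q$, (\ref{fish}) and dominated convergence give $I_\Xi\to I$.
\end{proof}

\subsection{Discussion on the Identifiability Conditions}

Assumption~3(b) is a pathwise version of the covering condition of Hennig (2000). Some condition of this kind is needed. For example, if $W_t\in\{0,1\}$ and two regimes have equal scales and equal weights, the regression functions $\{0,1\}$ and $\{w,1-w\}$ produce the same mixture. Assumption~2(b) is first-order identifiability in the sense of Ho and Nguyen (2016). For completeness, we verify it in the two leading cases.

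\begin{lemma}\label{lem2}
Assumption 2 holds for the Gaussian density, with $\beta=2$, and for every rescaled Student-$t$ density, with any $\beta>0$.
\end{lemma}

\begin{proof}
Direct differentiation gives part (a), with $M(u)=1+u^2$ in the first case and $M(u)=1+\ln(1+u^2)$ in the second.

In the Gaussian case, $f_\eta$, $\partial_mf_\eta$ and $\partial_\sigma f_\eta$ equal $f_\eta$ times polynomials of degrees $0$, $1$ and $2$. Distinct Gaussian densities are linearly independent over the polynomials. Indeed, among those with a nonzero coefficient, the one with the lexicographically largest $(\sigma,m)$ dominates as $y\to\infty$.

For $\upsilon$ degrees of freedom, $f_\eta$ is a constant times $b^\upsilon Q^{-(\upsilon+1)/2}$, where $Q:=(y-m)^2+b^2$ and $b$ is a fixed multiple of $\sigma$. For real $c_0,c_1,c_2$, the function $c_0f_\eta+c_1\partial_mf_\eta+c_2\partial_bf_\eta$ is a nonzero constant times
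\[
Q^{-(\upsilon+3)/2}\big[(c_0+c_2\upsilon/b)Q+(\upsilon+1)(c_1(y-m)-c_2b)\big].
\]
Suppose that a sum of such functions vanishes. Continue it analytically along a path to $m+\mathrm ib$ that avoids the other singularities. The other terms stay bounded, so the bracket vanishes at $m+\mathrm ib$. This gives $\mathrm ic_1=c_2$, hence $c_1=c_2=0$. Boundedness then forces $c_0=0$.
\end{proof}

\subsection{Discussion on the Main Theorems}

Our procedure departs from that of PPS in two ways: the weights vary with the covariate, and they use the past. The next two propositions show what each change achieves. The first is an exact converse to their Theorem~1.

\begin{proposition}\label{pr1}
Let Assumptions 1 and 2 hold. Fix a law of $(W_1,S_1)$ with $\E|W_1|^\beta<\infty$ and $\vartheta^*:=(\Pr(S_1=s))_s\in\Delta^\circ$. The pair $(\pi^*,\vartheta^*)$ maximizes $(\pi,q)\mapsto\E\ln p_q(Y_1|W_1;\pi)$ for every $\pi^*$ with distinct components and positive scales if and only if $W_1$ and $S_1$ are independent.
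\end{proposition}

\begin{proof}
Sufficiency is the argument of PPS: under independence, $p_{\vartheta^*}(\cdot|W_1;\pi^*)$ is the true conditional density. For necessity, let $b_s(w):=\Pr(S_1=s|W_1=w)-\vartheta_s^*$. The first-order condition for moving weight from regime 2 to regime 1 is
\[
\E\sum_sb_s(W_1)\int\frac{(f_1-f_2)f_s}{p_{\vartheta^*}}=0.
\]
Let $\pi^*(1)\to(\mu,\gamma,1)$ and $\pi^*(s)\to(0,0,1)$ for $s\ge2$. Bounded convergence and $\sum_sb_s=0$ give $\E[b_1(W_1)K(\mu+\gamma^\top W_1)]=0$ for all $(\mu,\gamma)$, where
\[
K(m):=\int\frac{(f(y-m)-f(y))^2}{\vartheta_1^*f(y-m)+(1-\vartheta_1^*)f(y)}\,dy.
\]
The function $K$ is bounded and vanishes only at zero. For a bounded nonconstant $K$, the only finite signed measure that annihilates all the functions $w\mapsto K(\mu+\gamma^\top w)$ is zero (Hornik, 1991, Theorem~5). So $b_1(W_1)=0$ a.s., and likewise for the other regimes.
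\end{proof}

The second proposition concerns the standard HMM case $k=0$, in which constant weights are consistent. Its first assertion is related to the finding of Dannemann and Holzmann (2008) that a mixture-based test keeps its null distribution under Markov dependence.

\begin{proposition}\label{pr2}
Let $k=0$, let the conditions of Corollary~\ref{cor1} hold, and put $\vartheta^*:=\E q_1^*$ and $J_0:=J(\vartheta^*)$. The estimator of PPS satisfies $\sqrt T(\tilde\pi_T-\pi^*)\Rightarrow\mathcal N(0,J_0^{-1})$, and $I-J_0$ is positive semidefinite. If $f$ is Gaussian, then $I=J_0$ only when $q_1^*=\vartheta^*$ a.s.
\end{proposition}

\begin{proof}
The matrix $J_0$ is nonsingular by Assumption~2(b). By the uniform ergodic theorem and identifiability, the fitted weights $\tilde\vartheta_T$ converge to $\vartheta^*$ a.s. The first-order conditions and $A\mathbf 1=0$ imply that, eventually, $\sum_t\psi(Y_t;\tilde\pi_T,\tilde\vartheta_T)=0$.

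For each $q$, $\Psi_T(q):=T^{-1/2}\sum_t\psi(Y_t;\pi^*,q)$ is a normalized martingale. Since $\partial v_s/\partial q_r=-v_sv_r$, the bounds of Lemma~\ref{lem1} also hold for derivatives in $q$ near $\vartheta^*$. There, (M1) gives $\E|\Psi_T(q)-\Psi_T(q')|^p\le C_p|q-q'|^p$ for all $p\ge2$. By Kolmogorov's tightness criterion, $\Psi_T(\tilde\vartheta_T)=\Psi_T(\vartheta^*)+o_P(1)$. The average derivative in $\pi$ converges to $-J_0$ uniformly on shrinking neighborhoods of $(\pi^*,\vartheta^*)$. A Taylor expansion and the martingale central limit theorem give the limit law.

Let $\psi_t^\circ:=\psi(Y_t;\pi^*,\vartheta^*)$. As in (\ref{info}), $\E[\psi_t^\circ\psi_t^{*\top}]=\sum_s\vartheta_s^*\int\psi^\circ(\partial_\pi f_s)^\top=J_0$. Therefore
\[
I-J_0=\E[(\psi_t^*-\psi_t^\circ)(\psi_t^*-\psi_t^\circ)^\top].
\]
It remains to show that, for Gaussian $f$, $\psi(\cdot\,;q)=\psi(\cdot\,;q')$ implies $q=q'$. Multiply the $\mu(1)$ coordinate of this identity by $p_qp_{q'}$. The result has the form $(y-\mu^*(1))F_1=F_2$, where $F_1:=f_1(q_1p_{q'}-q_1'p_q)$ and $F_2$ are linear combinations of Gaussian densities. By independence over the polynomials, $F_1=0$. Thus $q_1q'=q_1'q$, and so $q=q'$.
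\end{proof}

The results have limits. As in PPS, $f$ and $d$ are known. Assumption~2 imposes smoothness that their population statement does not need. Efficiency is relative to unrestricted regime dynamics, so an estimator that imposes a correct restriction on those dynamics can be more precise. When $k\ge1$, constant weights are one such restriction. Finally, $\hat\pi_T$ is designed for asymptotic optimality, and we make no claim about its finite-sample behavior.

\section{Analytical Examples}\label{sec3}

\paragraph{Autoregressions with arbitrary switching.}
Let $W_t=(Y_{t-1},\dots,Y_{t-k})^\top$ and $B=\R^k$. Let $f$ be Gaussian, or Student-$t$ with more than two degrees of freedom. Suppose that $\sum_i|\gamma_i^*(s)|\le\varrho$ for all $s$ and some $\varrho\in(0,1)$, and that every regime has positive lower frequency a.s. We check that Assumption~3 then holds, however the regimes are chosen.

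Iterating (\ref{dgp}) gives $|Y_t|\le|W_1|+C\sum_{j<t}\varrho^{j/k}(1+|U_{t-j}|)$, which implies part (a). Since $f$ is bounded, $\E[\varphi(W_t)|\mathcal F_{t-k}]\le C\int\varphi(w)\,dw$ for every $\varphi\ge0$. Apply (M2) along each residue class modulo $k$, for a countable dense family of nonnegative continuous $\varphi$ with compact support. It follows that the $w$-marginal of every limit point of $\nu_T$ has a bounded density. This gives part (b).

Theorems~\ref{th1} and~\ref{th2} therefore apply. For a stationary ergodic Markov-switching autoregression of this kind with positive transition probabilities, Corollary~\ref{cor1} applies as well. This is the class of models in which Carter and Steigerwald (2012) and PPS find constant weights to be inconsistent.

\paragraph{A drifting regime mechanism.}
Let $q_t^*=Q(Z_{t-1},\sin t^{1/3})$, where $Q$ is continuous with coordinates bounded away from zero. Let $(Z_t,W_t)$ be stationary and ergodic, with $W_1$ as in Corollary~\ref{cor1}. Approximate $Q$ on a large compact set by a step function. Its second argument crosses the grid $O(T^{1/3})$ times up to date $T$. So Assumption~4 holds, although the regimes are in general nonstationary.

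\paragraph{An unbounded efficiency gain in the model of PPS.}
Take a stationary ergodic DGP of PPS with $k=0$, $d=2$, standard Gaussian noise, $\mu^*(1)=-\mu^*(2)=\varepsilon\in(0,1]$, and $\sigma^*(1)=\sigma^*(2)=1$. Hold the law of $\{(Z_t,S_t,U_t)\}$ fixed, and suppose that $\Pr(S_t=1|Z_{t-1})$ is not constant. Let $e$ be the coordinate vector of $\mu(1)$. We show that the asymptotic variances of our estimator and of theirs satisfy
\begin{equation}\label{gain}
e^\top I^{-1}e\le C\varepsilon^{-4},\qquad e^\top J_0^{-1}e\ge C^{-1}\varepsilon^{-8},
\end{equation}
with $C$ independent of $\varepsilon$. For a function $\phi$ of polynomial growth, write $F_\phi(m):=\int\phi(y)f(y-m)\,dy$. Recall that $\partial_\sigma f_\eta=\partial_m^2f_\eta$ at $\sigma=1$.

For the first bound, the functions $\Pr(S_t=s|Z_{t-1})$, $s=1,2$, are linearly independent. Some linear combination $b(Z_{t-1})$ of them therefore has $\E[b1\{S_t=1\}]=1$ and $\E[b1\{S_t=2\}]=0$. Let $\phi$ be the cubic polynomial with
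\[
F_\phi(m)=(m^2-\varepsilon^2)(3\varepsilon-m)/(4\varepsilon^2).
\]
Its coefficients are $O(\varepsilon^{-2})$, and $F_\phi(\pm\varepsilon)=0$, $F_\phi'(\varepsilon)=1$, $F_\phi''(\varepsilon)=0$. Put $\xi:=b(Z_{t-1})\phi(Y_t)$. Then $\E[\xi\psi_t^*]=\E[\xi\dot\ell_t]=e$, and the Cauchy--Schwarz inequality gives $e^\top I^{-1}e\le\E\xi^2\le C\varepsilon^{-4}$.

For the second bound, let $\phi:=e^\top J_0^{-1}\psi(\cdot\,;\pi^*,\vartheta^*)$, so that $\int\phi^2p_{\vartheta^*}=e^\top J_0^{-1}e$. We have $\int\phi f_s=0$ and $\sum_s\vartheta_s^*\int\phi\,\partial_\pi f_s=e$. Hence $F_\phi$, $F_\phi'$ and $F_\phi''$ vanish at $\pm\varepsilon$, except that $F_\phi'(\varepsilon)=1/\vartheta_1^*$. The fifth divided difference of $F_\phi$, with triple nodes at $\pm\varepsilon$, is therefore $-3/(16\vartheta_1^*\varepsilon^4)$. It equals $F_\phi^{(5)}(m)/5!$ for some $|m|\le\varepsilon$. On the other hand,
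\[
F_\phi^{(5)}(m)^2\le\int\phi^2p_{\vartheta^*}\int\frac{f^{(5)}(y-m)^2}{p_{\vartheta^*}(y)}\,dy\le C\,e^\top J_0^{-1}e.
\]
This proves (\ref{gain}). As the regimes become harder to separate, the variance of the constant-weight estimator exceeds that of $\hat\pi_T$ by a factor of order at least $\varepsilon^{-4}$.

\section{Conclusion}\label{sec4}

The robustness of mixture QML estimation does not depend on the regimes being Markov or stationary. Once the weights may vary with the covariate, it does not depend on strict exogeneity either, and it extends to autoregressions. The parametric rate is available in the same generality. Under a mild further condition, one estimator attains the best precision that is possible without knowledge of the regime dynamics.

Two questions remain open here: how to choose the cells and experts in samples of moderate size, and whether efficiency can be attained when the noise density is unknown as well.

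\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\item Bonhomme, S., K. Jochmans, and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\item Boubacar Ma\"inassara, Y., A. Bra, and L. Rabehasaina (2026). Asymptotic properties for weak Markov-switching AR($p$) models. arXiv:2611.18362.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 75--94.
\item Carter, A. V. and D. G. Steigerwald (2012). Testing for regime switching: A comment. \emph{Econometrica} 80, 1809--1812.
\item Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.
\item Cho, J. S. and H. White (2007). Testing for regime switching. \emph{Econometrica} 75, 1671--1720.
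\item Dannemann, J. and H. Holzmann (2008). Testing for two states in a hidden Markov model. \emph{Canadian Journal of Statistics} 36, 505--520.
\item Gouri\'eroux, C., A. Monfort, and A. Trognon (1984). Pseudo maximum likelihood methods: Theory. \emph{Econometrica} 52, 681--700.
\item Gy\"orfi, L., G. Lugosi, and G. Morvai (1999). A simple randomized algorithm for sequential prediction of ergodic time series. \emph{IEEE Transactions on Information Theory} 45, 2642--2650.
\item Hall, P. and C. C. Heyde (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{Journal of Classification} 17, 273--296.
\item Herbster, M. and M. K. Warmuth (1998). Tracking the best expert. \emph{Machine Learning} 32, 151--178.
\item Hiremath, P. S. (2026). Learning nonlinear regime transitions via semi-parametric state-space models. arXiv:2604.04963.
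\item Ho, N. and X. Nguyen (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electronic Journal of Statistics} 10, 271--307.
\item Hojjatinia, S., C. M. Lagoa, and F. Dabbene (2019). Identification of switched autoregressive and switched autoregressive exogenous systems from large noisy data sets. arXiv:1908.11713.
\item Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 251--257.
\item Huang, M. and W. Yao (2012). Mixture of regression models with varying mixing proportions: A semiparametric approach. \emph{Journal of the American Statistical Association} 107, 711--724.
\item Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. \emph{Proceedings of the Fifth Berkeley Symposium} 1, 221--233.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research} 6, 695--709.
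\item Kitamura, Y. and L. Laage (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Lindgren, G. (1978). Markov regime models for mixed distributions and switching regressions. \emph{Scandinavian Journal of Statistics} 5, 81--91.
\item Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. \emph{Annals of Statistics} 11, 486--497.
\item Luedtke, A. R. and M. J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.
\item Pouzo, D., Z. Psaradakis, and M. Sola (2022). Maximum likelihood estimation in Markov regime-switching models with covariate-dependent transition probabilities. \emph{Econometrica} 90, 1681--1710.
\item Pouzo, D., Z. Psaradakis, and M. Sola (2025). On the robustness of mixture models in the presence of hidden Markov regimes with covariate-dependent transition probabilities. \emph{Econometric Theory}; arXiv version of April 2025.
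\item van der Vaart, A. W. (1996). Efficient maximum likelihood estimation in semiparametric mixture models. \emph{Annals of Statistics} 24, 862--878.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{list}}

\end{document}
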